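# A foresight threshold for stigmergic optimal transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the stigmergic transport model of Krishnan and Mahadevan, a noisy agent is turned by a pheromone gradient and pays for time and for its own steering. We find the least cost of a round trip over all smooth frozen pheromone fields, in the limit of fast reorientation. If the agent cannot foresee its noise, no field improves on having none. Suppose instead that it previews the noise for a time $h$, and that the field turns it at rate at most $K$. As $h\to0$ with $Kh=\tau$ fixed, the least cost is twice the geodesic distance in an explicit refractive index, and pheromone lowers it if and only if $\tau>\frac12\ln2$. Fermat's value is reached only as $\tau\to\infty$, with an excess of order $e^{-\tau}$. The fields that approach the bound are prescribed, not grown by deposition.

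---

Social insects coordinate through marks left in their surroundings [1]. Ants turn in response to relative differences in pheromone [2], and their trails bend between two substrates much as light does [3]. For a noiseless active particle that steers for free, the fastest routes obey Fermat's principle [4]. Krishnan and Mahadevan [5] proposed that noisy agents reach the same routes by combining trail following with a costly corrective control, while the pheromone is slowly refined. We ask how low any such refinement can bring the cost.

The answer depends on a feature of their Algorithm 1. As printed, it draws the noise for a whole pass and integrates an adjoint equation backward along each sample path. The control at each point therefore depends on later noise. Applied with the same noise sample, this control anticipates the future. Applied with fresh noise, it is causal. We show that the best costs in these two classes can differ by an arbitrarily large factor, and we find how much foresight makes pheromone useful.

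Earlier studies have quantified the cost of causal steering [6,7]. In particular, Betancourt *et al.* [7] solved the stationary, pheromone-free trade-off between speed and steering in terms of Mathieu functions. Their variational problem is the case $\alpha=0$ of Eq. (4) below. Other models let the pheromone act as a value function [8], or let agents sense it ahead of their position [9,10], which is different from previewing noise. Disturbance preview is classical in linear control [11,12], and anticipating stochastic control is treated in [13]. What is new here is the joint optimization over field and control, its exact limiting value, and the threshold.

*Trail following with preview.* We use Eqs. (1)–(2) of [5], which have orientation time scale $\varepsilon_\theta$, angular diffusivity $D_\theta$, gain $\beta$ and pheromone field $\phi$. Measure time in units of $\epsilon=\varepsilon_\theta/D_\theta$, and put $U=(\beta/D_\theta)\log\phi$ and $u=\omega^{\rm ctrl}/D_\theta$. Then

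$$
dX=\mathbf e(\Theta)\,ds,\qquad ds=\frac{\epsilon\,dt}{\nu(X)},\qquad d\Theta=\big[\nabla U(X)\cdot\mathbf n(\Theta)+u\big]dt+dW. \tag{1}
$$

Here $\mathbf e=(\cos\theta,\sin\theta)$, $\mathbf n=(-\sin\theta,\cos\theta)$, and $W$ is a two-sided Brownian motion for a filtration $(\mathcal F_t)$, with $\mathbb EW_t^2=2|t|$. The slowness $\nu$ is Lipschitz on $\mathbb R^2$, with $0<\nu_-\le\nu\le\nu_+$. A *field* is a function $U\in C^2(\mathbb R^2)$ with bounded first and second derivatives. As in [5], it is frozen during a trip.

The agent starts at the source $A$ with any given heading, visits the target $B\ne A$, and returns. A *strategy with preview* $h\in[0,\infty]$ consists of a progressively measurable control $u$ and stopping times $S\le T$, all for the filtration $(\mathcal F_{t+h})$. The case $h=0$ is causal control, including randomized control. The cost is

$$
J=\mathbb E\left[\int_0^T\big(\nu(X)+cu^2\big)\,ds+\epsilon^{-1/4}\big(|X_S-B|+|X_T-A|\big)\right]. \tag{2}
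$$

The running cost is that of Eq. (5) in [5], with $c=\gamma D_\theta^2/2>0$. We charge both legs of the trip, leave the path length free, and choose an endpoint penalty that becomes strict as $\epsilon\to0$. Define

$$
V(U,h)=\liminf_{\epsilon\to0}\ \inf_{u,S,T}J,\qquad \mathcal V(K,h)=\inf_{\|\nabla U\|_\infty\le K}V(U,h). \tag{3}
$$

All our upper bounds also hold with $\limsup$ in place of $\liminf$.

*Dimensional analysis.* Trail following can amplify a heading perturbation at rate at most $K$. Over the preview window the amplification is at most $e^\tau$, where $\tau=Kh$. For a physical preview time $t_p$, this number is $\tau=\beta\|\nabla\log\phi\|_\infty t_p/\varepsilon_\theta$.

A heuristic count suggests the threshold. Climbing a gentle ramp of $U$ stabilizes the heading and saves $2c$ per unit of height. On a round trip that height must be lost again, and a downhill heading is unstable. Descending a steep cliff costs $4c$ per unit of height without preview. With preview, the agent can act early and let the instability amplify its correction, which lowers the price to $4ce^{-2\tau}$. A ramp followed by a cliff is therefore profitable when $e^{2\tau}>2$. Theorem 1 shows that, in the limit, no other arrangement does better.

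*Optimal cost.* For a smooth positive probability density $p$ on the circle, write $\langle\cdot\rangle$ for its average, and set

$$
I=\langle(p'/p)^2\rangle,\qquad m=\langle\cos\theta\rangle,\qquad \sigma=\langle\sin^2\theta\rangle .
$$

Define the effective index

$$
N_\tau(\nu)=\inf_{p\ \mathrm{even},\ m>0}\frac{\nu+c\,(I-\alpha^2m^2/\sigma)}{m},\qquad \alpha=\max\{0,\,1-2e^{-2\tau}\}. \tag{4}
$$

Let $d_\tau$ be the distance from $A$ to $B$ in the metric $N_\tau(\nu(x))|dx|$. Let $d_F$ be Fermat's least time, the distance in the metric $\nu(x)|dx|$.

**Theorem 1.** *For every $\tau\in[0,\infty)$,*

$$
\lim_{h\to0}\mathcal V(\tau/h,\,h)=2d_\tau . \tag{5}
$$

*Moreover, $d_\tau=d_0$ for $\tau\le\frac12\ln2$, and $d_\tau<d_0$ for $\tau>\frac12\ln2$. With $c_\tau=c(1-\alpha^2)$,*

$$
N_\tau(\nu)\ge\max\left\{\sqrt{8c_\tau\nu},\ \nu+\sqrt{2c_\tau\nu}\right\}. \tag{6}
$$

*Both bounds are asymptotically exact: $N_\tau\sim\sqrt{8c_\tau\nu}$ as $c_\tau/\nu\to\infty$, and $N_\tau-\nu\sim\sqrt{2c_\tau\nu}$ as $c_\tau/\nu\to0$. In particular, $N_\tau-\nu\sim\sqrt{8c\nu}\,e^{-\tau}$ as $\tau\to\infty$.*

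The lower bound converts an anticipating control into a causal one by following a predicted heading. It then uses the fact that $\nabla U$ integrates to zero around a closed path. The upper bound builds the ramps and cliffs described above. All proofs are in the End Matter.

*Limiting cases.* The next result separates the roles of foresight and pheromone.

**Theorem 2.**

*(a) Without foresight, $V(U,0)\ge V(0,0)=2d_0$ for every field $U$.*

*(b) For every $h>0$, with no bound on the slope, $\inf_UV(U,h)=2d_F$.*

*Now let $\nu$ be constant and $L=|B-A|$.*

*(c) If $U$ is linear and rises from $A$ toward $B$ with slope $K>0$, then $V(U,\infty)\le2\nu L/\varrho(K)$ for every $c$. Here $\varrho(K)$ is the mean of $\cos\theta$ under the density proportional to $e^{K\cos\theta}$.*

*(d) Without pheromone, and for $c\ge\nu$, the value $V(0,\infty)$ is within absolute constant factors of $L\nu^{3/4}c^{1/4}$.*

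When steering is expensive, the best cost per unit distance is thus of order $\nu^{1/2}c^{1/2}$ with pheromone alone, $\nu^{3/4}c^{1/4}$ with unlimited foresight alone, and $\nu$ with both. On the fixed ramp in (c), the causal optimum exceeds the anticipating one by a factor of at least $\varrho(K)\sqrt{8c/\nu}$.

*Refraction.* The effective index also determines the route.

**Theorem 3.** *Consider fields of slope at most $\tau/h$ and strategies with preview $h$, whose cost tends to $2d_\tau$ as $\epsilon\to0$ and then $h\to0$. In the same limit, the expected length walked outside any fixed neighbourhood of the minimizing $N_\tau$-geodesics from $A$ to $B$ tends to zero.*

In a layered medium these geodesics conserve $N_\tau(\nu)\sin\theta$, with $\theta$ measured from the normal. Across a transition layer of any fixed width they obey

$$
N_\tau(\nu_1)\sin\theta_1=N_\tau(\nu_2)\sin\theta_2 . \tag{7}
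$$

For the contrast $\nu_2/\nu_1=10$ used in [5], the ratio of sines tends to Snell's value $10$ as $c_\tau\to0$, and to $\sqrt{10}$ as $c_\tau\to\infty$.

*Discussion.* In the fast-reorientation limit, no refinement of a smooth frozen field takes a causal agent below the round-trip cost $2d_0$, which is strictly above Fermat's. An agent that knows the way attains that cost with no pheromone. A simulation that optimizes each noise path separately can report a much smaller cost.

The results have three limitations. First, strategies may use a full map, so we measure the value of pheromone as a source of steering. It may still inform an agent that does not know the way. Second, the lower bound allows $\epsilon$-dependent fields of bounded slope when $\epsilon\|\nabla^2U\|_\infty\to0$, but does not cover structure as fine as the persistence length. Third, we do not show that deposition produces the ramps and cliffs that are optimal above the threshold.

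## End Matter

### Geometry of the effective index

For a smooth positive density $p$, not necessarily even, and a vector $\kappa\in\mathbb R^2$, put

$$
a=\kappa\cdot\mathbf n,\quad \mathbf m=\langle\mathbf e\rangle,\quad R=\langle a^2\rangle,\quad Q=I+R,\quad z=\kappa\cdot\mathbf m .
$$

**Lemma 1.** *We have $|z|\le Q/2$, $|\kappa|\le4+Q$, and*

$$
\nu+c(Q-2\alpha z)\ge N_\tau(\nu)\,|\mathbf m|. \tag{A.1}
$$

*Proof.* Since $a'=-\kappa\cdot\mathbf e$, integration by parts gives $z=\langle ap'/p\rangle$. Hence $|z|\le\sqrt{IR}\le Q/2$. The case $\kappa=(1,0)$ is the Cramér–Rao inequality $m^2/\sigma\le I$.

Next, $(a\,\kappa\cdot\mathbf e)'=2a^2-|\kappa|^2$. Averaging and integrating by parts gives $|\kappa|^2\le2R+|\kappa|\sqrt{IR}$. If $|\kappa|\ge4$, this yields $|\kappa|\le Q$.

For (A.1), expand $\sqrt p=\sum_j\psi_je^{ij\theta}$ and set $\psi_*=\sum_j|\psi_j|e^{ij\theta}$. This function is smooth, real and even, with $\int\psi_*^2=1$ and $4\int\psi_*'^2=I$. By the triangle inequality, $\int\psi_*^2\cos j\theta\ge|\langle e^{ij\theta}\rangle|$. Taking $j=1,2$ shows that the moments of $\psi_*^2$ satisfy

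$$
m_*\ge|\mathbf m|,\qquad |\kappa|^2\sigma_*\le R,\qquad \sigma_*\le\tfrac12 .
$$

Therefore

$$
Q-2\alpha z\ge I+|\kappa|^2\sigma_*-2\alpha|\kappa|m_*\ge I-\alpha^2m_*^2/\sigma_* .
$$

The positive densities $(1-\delta)\psi_*^2+\delta/2\pi$ have Fisher information at most $I$. Insert them in (4) and let $\delta\to0$ to obtain (A.1). The case $m_*=0$ is immediate. ∎

The same approximation gives $I\ge m_*^2/\sigma_*$. Each quotient in (4) is therefore at least

$$
\frac{\nu+c_\tau I}{m}\ge\frac{\nu}{m_*}+\frac{c_\tau m_*}{\sigma_*}.
$$

Using $\sigma_*\le\frac12$ gives the first bound in (6). Using $\sigma_*\le1-m_*^2\le2(1-m_*)$, the right side exceeds $\nu$ by at least

$$
\nu\,\frac{1-m_*}{m_*}+\frac{c_\tau m_*}{2(1-m_*)}\ge\sqrt{2c_\tau\nu},
$$

which is the second bound.

For $p\propto e^{k\cos\theta}$ we have $I=m^2/\sigma=km$, so $N_\tau\le\nu/\varrho(k)+c_\tau k$. Here $\varrho(k)\sim k/2$ at zero, and $\varrho(k)=1-1/(2k)+O(k^{-2})$ at infinity. The choices $k=\sqrt{2\nu/c_\tau}$ and $k=\sqrt{\nu/(2c_\tau)}$ give the two asymptotic formulas.

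Along a minimizing sequence for $N_0$, we have $m\ge\nu/N_0-o(1)$. The $\alpha$ term lowers each quotient by at least $c\alpha^2m$. Thus $N_\tau\le N_0-c\alpha^2\nu/N_0$, and $d_\tau<d_0$ exactly when $\alpha>0$.

Finally, (4) shows that $N_\tau$ is increasing and concave in $\nu$, hence continuous, and that $N_\tau(r\nu)\ge rN_\tau(\nu)$ for $0<r\le1$. Of Theorem 1, it remains to prove (5).

### Lower bound by prediction

Fix $\tau\ge0$ and $\eta\in(0,\frac12)$, and set

$$
\lambda=(1-\eta)\min\{2,4e^{-2\tau}\}=2(1-\eta)(1-\alpha).
$$

The number $c\lambda$ will be the Lagrange multiplier for the height of $U$.

**Lemma 2.** *For every $C_1$ there is $h_0\in(0,1]$ with the following property. If $0\le h\le h_0$, $|\kappa|h\le\tau$, $\nu\in[\nu_-,\nu_+]$, and $q\in\mathbb R^2$ satisfies $|q|\le(1-\eta)N_\tau(\nu)$, then for every $p$,*

$$
\nu+ce^{-2|\kappa|h}(Q-2z)+c\lambda z-q\cdot\mathbf m\ \ge\ C_1\sqrt h\,(1+R+|\kappa|). \tag{A.2}
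$$

*Proof.* By Lemma 1, the right side is at most $5C_1\sqrt h(1+Q)$.

The affine function $z\mapsto e^{-2\tau}(Q-2z)+\lambda z$ equals $\lambda Q/2$ at $z=Q/2$, and $(2e^{-2\tau}-\lambda/2)Q$ at $z=-Q/2$. Since $0<\lambda<4e^{-2\tau}$, it is at least $\lambda_0Q$ between these points, for a constant $\lambda_0>0$. The left side of (A.2) is thus at least $c\lambda_0Q-N_\tau(\nu_+)$. This proves (A.2) for small $h$ whenever $Q\ge Q_0:=1+2N_\tau(\nu_+)/(c\lambda_0)$.

If $Q\le Q_0$, then $|\kappa|\le4+Q_0$, so replacing $e^{-2|\kappa|h}$ by $1$ changes the left side by $O(h)$. Also

$$
Q-2z+\lambda z=\eta(Q-2z)+(1-\eta)(Q-2\alpha z).
$$

By (A.1), the left side of (A.2) is at least $\eta\nu_--O(h)$, while the right side is $O(\sqrt h)$. ∎

**Proposition.** *There is $h_0>0$ such that the following holds whenever $0\le h\le h_0$ and $Kh\le\tau$. Every field of slope at most $K$ and every finite-cost strategy with preview $h$ satisfy*

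$$
J\ge2(1-2\eta)d_\tau-C\epsilon'(1+J),\qquad \epsilon'=\epsilon(1+\|\nabla^2U\|_\infty), \tag{A.3}
$$

*provided $\epsilon'\le1/C$. The constant $C$ may depend on $K$ and $h$, but not on $\epsilon$, the field or the strategy.*

This gives the lower bound in (5). With $h=\tau=0$ and arbitrary $K$, it also gives $V(U,0)\ge2d_0$.

*Proof. Step 1: two exact differentials.* Mollify $(1-\frac32\eta)$ times the $N_\tau$-distance from $A$. This gives a smooth function $f$, with bounded first and second derivatives, such that

$$
|\nabla f|\le(1-\eta)N_\tau(\nu),\qquad f(B)-f(A)\ge(1-2\eta)d_\tau .
$$

Put $\kappa_t=\nabla U(X_t)$. Put $q_t=\nabla f(X_t)$ before time $S$, and $q_t=-\nabla f(X_t)$ afterwards. Then

$$
\int_0^T(q-c\lambda\kappa)\cdot\mathbf e(\Theta)\,ds=2f(X_S)-f(A)-f(X_T)-c\lambda\,[U(X_T)-U(A)] .
$$

For small $\epsilon$, this differs from $2[f(B)-f(A)]$ by at most the endpoint penalty in (2). It therefore suffices to prove

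$$
\mathbb E\int_0^T\big[\nu+cu^2+(c\lambda\kappa-q)\cdot\mathbf e(\Theta)\big]ds\ge-C\epsilon'(1+J). \tag{A.4}
$$

*Step 2: the predicted heading.* We adapt the predictor used for systems with delay [14]. For each noise path, let $\Phi(t,t',y,\kappa)$ be the solution at time $t'$ of

$$
\frac{dy}{dr}=\kappa\cdot\mathbf n(y+W_r),
$$

started from $y$ at time $t$. The right side is continuous in $r$ and smooth in $(y,\kappa)$, so $\Phi$ is $C^1$. It satisfies $\partial_t\Phi=-\kappa\cdot\mathbf n(y+W_t)\,\partial_y\Phi$. At $t'=t+h$, Gronwall's inequality gives $|\partial_y\Phi|\le e^{|\kappa|h}$ and $|\partial_\kappa\Phi|\le he^{|\kappa|h}$.

Define

$$
Y_t=W_{t+h}+\Phi(t,t+h,\Theta_t-W_t,\kappa_t).
$$

This is the heading the agent would have at time $t+h$ if it stopped steering and the gradient stayed fixed. By the chain rule,

$$
dY_t=[\kappa_t\cdot\mathbf n(Y_t)+v_t]\,dt+dW_{t+h},\qquad v=u\,\partial_y\Phi+\dot\kappa\cdot\partial_\kappa\Phi .
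$$

Both $Y$ and $v$ are adapted to $(\mathcal F_{t+h})$, and $W_{t+h}-W_h$ is a Brownian motion for that filtration. So $Y$ is an ordinary Itô process. Since $|\dot\kappa|\le C\epsilon'$,

$$
\mu v^2\le cu^2+C\epsilon'(1+u^2),\qquad \mu:=ce^{-2|\kappa|h}. \tag{A.5}
$$

*Step 3: replacing $\Theta$ by $Y$.* Write $a=\kappa_t\cdot\mathbf n(Y_t)$ and

$$
b_t=h^{-1/2}\max_{t\le r\le t+h}|W_{t+h}-W_r|,
$$

with $b_t=0$ if $h=0$. Gronwall's inequality, run backward from $t+h$, gives

$$
\delta:=|Y_t-\Theta_t|\le e^\tau\big(h|a|+\sqrt h\,b_t\big).
$$

Taylor's formula gives $|\kappa\cdot(\mathbf e(\Theta)-\mathbf e(Y))|\le|a|\delta+|\kappa|\delta^2/2$. Use $|\kappa|h^2\le\tau h$ and $|\kappa|hb^2\le\sqrt{\tau h}\,(|\kappa|+b^4)$ to obtain

$$
\big|(c\lambda\kappa-q)\cdot(\mathbf e(\Theta)-\mathbf e(Y))\big|\le C_0\sqrt h\,(1+a^2+|\kappa|+b_t^4), \tag{A.6}
$$

where $C_0$ depends only on $c$, $\tau$ and $\nu_+$.

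The event $\{T>t-h\}$ lies in $\mathcal F_t$, so it is independent of $b_t$. Hence

$$
\mathbb E\int_0^Tb_t^4\,dt\le(\mathbb ET+h)\,\mathbb Eb_0^4 ,
$$

and $\mathbb Eb_0^4$ is bounded by an absolute constant. By (A.5) and (A.6), the left side of (A.4) is therefore at least

$$
\mathbb E\int_0^T[\mu v^2+w(Y)]\,ds-C\epsilon'(1+J),
$$

where

$$
w(\theta)=\nu+(c\lambda\kappa-q)\cdot\mathbf e(\theta)-C_1\sqrt h\,\big[1+(\kappa\cdot\mathbf n(\theta))^2+|\kappa|\big].
$$

The constant $C_1$ depends only on $c$, $\tau$ and $\nu_\pm$. Take $h_0$ from Lemma 2 for this $C_1$.

*Step 4: verification.* We use the logarithmic transformation [15]. Freeze the parameters and write $a(\theta)=\kappa\cdot\mathbf n(\theta)$. Let $\psi>0$ be the normalized ground state, on the circle, of

$$
-4\mu\,\partial_\theta^2+\mu(a^2+2a')+w .
$$

With $p=\psi^2$, its eigenvalue is $\Lambda=\mu(Q-2z)+\langle w\rangle$. By Lemma 2, $\Lambda\ge0$.

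Direct substitution shows that $\chi=-4\mu\log\psi+2\mu\,\kappa\cdot\mathbf e$ satisfies

$$
\chi''+a\chi'-\frac{\chi'^2}{4\mu}+w=\Lambda .
$$

Completing the square gives, for every real $v$,

$$
\mu v^2+w+\chi''+(a+v)\chi'\ge0. \tag{A.7}
$$

The ground state is simple and is unaffected by additive constants in $w$. Thus $\chi$ depends smoothly on $(\mu,\kappa,q)$, which range over a compact set. On each leg of the trip, these parameters and $\nu(X_t)$ are $C\epsilon'$-Lipschitz in $t$.

Apply Itô's formula to $\epsilon\chi(Y_t)/\nu(X_t)$ on $[0,S]$ and on $[S,T]$. The martingale terms have mean zero, because $J<\infty$ implies $\mathbb ET<\infty$. The boundary terms are $O(\epsilon)$. Hence

$$
\left|\mathbb E\int_0^T[\chi''+(a+v)\chi']\,ds\right|\le C\epsilon'(1+J).
$$

Together with (A.7), this proves (A.4). ∎

### Ramp-and-cliff trails

*Averaging.* In each construction we prescribe the heading as a functional of the noise, with $d\Theta=\omega_t\,dt+dW$ and $\sup_t\mathbb E\omega_t^4\le C$. The control is then $u=\omega-\nabla U(X)\cdot\mathbf n(\Theta)$. There are finitely many stages, each of deterministic duration $O(1/\epsilon)$.

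Suppose that, for a deterministic vector $\mathbf m_t$ that is constant on each stage,

$$
M_t=\epsilon\int_0^t(\mathbf e(\Theta_r)-\mathbf m_r)\,dr\quad\text{satisfies}\quad \mathbb E|M_t|^2\le C\epsilon . \tag{A.8}
$$

Let $\bar X$ solve $\dot{\bar X}=\epsilon\mathbf m_t/\nu(\bar X)$ from $A$. Integration by parts gives

$$
X_t=A+\epsilon\int_0^t\frac{\mathbf m_r\,dr}{\nu(X_r)}+\frac{M_t}{\nu(X_t)}-\int_0^tM_r\,d\frac1{\nu(X_r)} .
$$

The function $1/\nu(X_r)$ is $C\epsilon$-Lipschitz, so Gronwall's inequality yields $\|X_t-\bar X_t\|_{L^2}\le C\sqrt\epsilon$. If $\bar X_S=B$ and $\bar X_T=A$, the expected endpoint penalty is $O(\epsilon^{1/4})$. By Cauchy–Schwarz, replacing $X$ by $\bar X$ in the running cost makes an error $O(\sqrt\epsilon)$.

*The route.* Choose a simple closed polygon with $A$ and $B$ among its vertices and $N_\tau$-length at most $2d_\tau+\eta$. A nearly shortest simple polygonal arc, with a slightly displaced return arc, will do. Subdivide it so that, on each side, a single even density $p$ comes within $\eta$ of the infimum (4) at every point. On that side, measure the angle $\theta$ from the direction of travel, and set $k=\alpha m/\sigma$.

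*The field.* If $\alpha=0$, take $U=0$. Otherwise, near a side of length $\ell$, take $U=G(x)\zeta(y)$ in coordinates along and across it.

The function $G$ vanishes on short margins at both ends. Between them it rises with slope $k$ (the ramp), then falls to zero with slope $-K_1$ (the cliff). Smooth its three corners over lengths $K_1^{-3}$, without increasing its slope or height. The smooth cutoff $\zeta$ takes values in $[0,1]$ and equals $1$ near $0$. Its support is so narrow that the pieces of $U$ are disjoint and meet no other side.

Since $0\le G\le k\ell$, we have $|\nabla U|\le K_1+C_2$ with $C_2$ independent of $K_1$. Set $K_1=\tau/h-C_2$. The field is then admissible for small $h$, and $K_1h\to\tau$.

*Off the cliff.* Prescribe $d\theta=(p'/p)(\theta)\,dt+dW$, solved pathwise. Its stationary density is $p$. On the ramp, $u=p'/p+k\sin\theta$, so the limiting cost per unit of progress is

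$$
\frac{\nu+c(I-2km+k^2\sigma)}{m}. \tag{A.9}
$$

The margins can be chosen to cost less than $\eta$ in total. The smoothed corners cost $O(K_1^2\cdot K_1^{-3})$.

*On the cliff.* Prescribe the stationary Gaussian process $\theta_t=\int g(t-r)\,dW_r$, where

$$
g(r)=e^{-K_1(r+2h)}\mathbf 1_{r>-h}-e^{K_1r}\mathbf 1_{-h<r<0}.
$$

It uses the noise only up to time $t+h$. The kernel is continuous at $-h$ and jumps by $1$ at $0$. Therefore

$$
d\theta=(K_1\theta+u_0)\,dt+dW,\qquad u_0(t)=-2K_1\int_{-\infty}^{t+h}e^{-K_1(t-r+2h)}\,dW_r ,
$$

and $\mathbb Eu_0^2=4K_1e^{-2K_1h}$.

Trail following supplies the torque $K_1\sin\theta$, so $u=u_0+K_1(\theta-\sin\theta)$. Since $|g(r)|\le e^{-K_1|r|}$, we have $\mathbb E\theta^2\le2/K_1$. It follows that

$$
\mathbb Eu^2=4K_1e^{-2K_1h}+O(1),\qquad \mathbb E\cos\theta=1-O(1/K_1).
$$

The cliff has length at most $k\ell/K_1$. As $h\to0$, its cost is thus at most

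$$
4ce^{-2\tau}k\ell+o(1). \tag{A.10}
$$

*Joining the stages.* Switch stages when $\bar X$ reaches the end of a piece. At the start $t_0$ of a cliff, add $Ze^{-(t-t_0)}$ to $\theta$, with $|Z|\le\pi$ chosen to make the heading continuous modulo $2\pi$. This respects the preview and costs $O(\epsilon)$.

The other stages continue from the current heading. After their first $h$ units of time they are nondegenerate Markov diffusions on the circle, which mix exponentially, uniformly in the starting point. The Gaussian stage has exponentially decaying covariance, and hence so does its $\mathbf e(\Theta)$. Thus (A.8) holds with $\mathbf m_t$ the stationary mean, which points along the side, and transients cost $O(\epsilon)$.

Adding (A.9) and (A.10), the limiting cost per unit length of a side is at most

$$
\frac{\nu+c(I-2\alpha km+k^2\sigma)}{m}=\frac{\nu+c(I-\alpha^2m^2/\sigma)}{m}\le N_\tau(\nu)+\eta .
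$$

Letting $\eta\to0$ completes the proof of Theorem 1.

For $\alpha=0$ the construction uses neither a field nor a preview, which completes Theorem 2(a). For (b), a longer preview cannot raise the optimal cost, so $\inf_UV(U,h)\le2d_\tau$ for every $\tau$. Also $d_\tau\to d_F$ as $\tau\to\infty$. Conversely, (2) gives $J\ge2d_F$ once $\epsilon^{-1/4}\ge2\nu_+$. ∎

### Convergence to geodesic paths

To prove Theorem 3, let $\mathcal N$ be the given neighbourhood of the minimizing geodesics. Choose a Lipschitz function $0\le F\le1$ that equals $1$ outside $\mathcal N$ and vanishes on a smaller neighbourhood $\mathcal N'$.

By compactness, every path from $A$ to $B$ that leaves $\mathcal N'$ has $N_\tau$-length at least $d_\tau+\eta_0$, for some $\eta_0>0$. Also

$$
N_\tau(\nu-\delta F)\ge(1-\delta/\nu_-)\,N_\tau(\nu).
$$

So, for small $\delta>0$, replacing $\nu$ by $\nu-\delta F$ leaves $d_\tau$ unchanged.

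The proof of the Proposition never uses that the $\nu$ in the running cost equals the $\nu$ in the dynamics. Applying it to the running cost $\nu-\delta F+cu^2$ gives

$$
\delta\,\mathbb E\int_0^TF(X)\,ds\le J-2d_\tau+o(1)\to0 . \qquad ∎
$$

### Comparison with unlimited foresight

*Proof of Theorem 2(c).* On the way out take $u=0$. Then $d\theta=-K\sin\theta\,dt+dW$, and the stationary mean of $\cos\theta$ is $\varrho(K)$.

On the way back, with $\theta$ measured from the homeward direction, the uncontrolled equation is $d\theta=K\sin\theta\,dt+dW$. Take its pathwise solution with terminal value $\theta_T=0$, a finite-time version of a random repeller [16]. In reversed time it solves the outbound equation, so it has the same mean speed and satisfies (A.8).

Join the two legs by adding $Ze^{-(t-S)}$ as above. This needs only $|u|\le\pi(1+K)e^{-(t-S)}$, which costs $O(\epsilon)$. Each leg thus costs $\nu L/\varrho(K)+o(1)$. ∎

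*Proof of Theorem 2(d).* We use a block argument of Imry–Ma type [17]. Identify $\mathbb R^2$ with $\mathbb C$ and put $\ell=\sqrt{c/\nu}\ge1$. The running cost is then $\epsilon\int_0^T(1+\ell^2u^2)\,dt$. Constants $C$ below are absolute.

For the lower bound, divide time into blocks of length $\ell$. Let $D_j$ be the maximum of $|\int e^{iW}dt|$ over subintervals of block $j$. The $D_j$ are independent and identically distributed. The identity $e^{iW}dt=-de^{iW}+ie^{iW}dW$ and the Burkholder–Davis–Gundy inequality give $\mathbb ED_j^4\le C\ell^2$.

On any subinterval of block $j$, integration by parts gives

$$
\Big|\int e^{i\Theta}dt\Big|\le D_j\Big(1+\int|u|\,dt\Big)\le D_j+\ell^{-1/2}D_j^2+\ell^{3/2}\int u^2dt .
$$

Sum over blocks and apply the strong law of large numbers. There is an almost surely finite variable $Z$, not depending on $\epsilon$ or the strategy, such that

$$
\nu\big(|X_S-A|+|X_T-X_S|\big)\le C\ell^{-1/2}\,\epsilon\int_0^T(1+\ell^2u^2)\,dt+\epsilon Z .
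$$

Including the endpoint penalty, for small $\epsilon$ we get $J\ge C^{-1}\sqrt\ell\;\mathbb E(2\nu L-\epsilon Z)_+$. This tends to $2C^{-1}L\nu^{3/4}c^{1/4}$.

For the upper bound, increase $\ell$ to a large absolute constant if necessary, and use periods of length $2\ell$. In the second half of each period take $u=0$, with the initial heading chosen so that the displacement over that half points in the direction of travel. The modulus $|\int_0^\ell e^{iW}dt|$ has second moment $2(\ell-1+e^{-\ell})$ and fourth moment at most $C\ell^2$. Its mean is therefore at least $\sqrt\ell/C$.

In the first half, use a constant control $|u|\le\pi/\ell$ to reach the required heading. Condition on the noise increments outside this half and on the total increment across it modulo $2\pi$. This fixes $u$ and the starting heading. The Fourier series of the heat kernel on the circle bounds the conditional mean of $e^{i\Theta}$ at elapsed time $r$ by $C(e^{-r}+e^{-(\ell-r)})$. So the first half contributes only $O(1)$ to the mean of $\int e^{i\Theta}dt$.

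After the first period of a leg, the period displacements are stationary and $1$-dependent. By reflection symmetry, their mean points along the direction of travel. Hence (A.8) holds with $|\mathbf m|\ge1/(C\sqrt\ell)$. The cost is at most

$$
CL\sqrt\ell\,(\nu+c\pi^2/\ell^2)\le C'L\nu^{3/4}c^{1/4}. \qquad ∎
$$
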